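# Discontinuous Dependence of Proximal Point Limits on the Starting Point in Banach Spaces with a Weakly Sequentially Continuous Duality Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a uniformly convex, smooth Banach space whose normalized duality mapping $J$ is weakly sequentially continuous. Iterating the resolvents $(J+r_nT)^{-1}J$, with $\inf r_n>0$, of a maximal monotone operator $T$ that has a zero gives a weakly convergent sequence. We ask whether its limit depends continuously on the starting point. We prove that it does so for every such $T$ if and only if $E$ is a Hilbert space or is finite dimensional. In every other space of this class, and for every prescribed $\{r_n\}$ with $\inf r_n>0$, even norm-to-weak continuity fails for the gradient of some smooth convex function. The points of continuity always form a residual set.

**Keywords:** Maximal monotone operator, Proximal point algorithm, Duality mapping, Continuous dependence.

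**2020 Mathematics subject classification:** 47H05, 47J25, 46C15, 46B20.

## 1. Introduction

Let $E$ be a real Banach space, $E^*$ its dual and $J$ its normalized duality mapping. We write $\to$ for norm convergence and $\rightharpoonup$ for weak convergence. Throughout the paper we assume:

**(W)** $E$ is uniformly convex and smooth, and $x_n\rightharpoonup x$ implies $Jx_n\rightharpoonup Jx$.

The following standard facts will be used freely:

1. $E$ is reflexive, and $E^*$ is strictly convex and smooth.
2. $J$ is a strictly monotone bijection, and $J(tx)=tJx$ for real $t$.
3. $J^{-1}$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ on $E^*$.
4. If $T\subset E\times E^*$ is maximal monotone and $r>0$, then $(J+rT)^{-1}$ is single-valued and defined on all of $E^*$.

Put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ and $J_r^T=(J+rT)^{-1}J$. The generalized projection onto a nonempty closed convex set $Z$ is denoted by $\Pi_Z$. Fix a sequence $\{r_n\}$ with $\inf r_n>0$. The *orbit* of $x\in E$ is the sequence

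$$x_1=x,\qquad x_{n+1}=J^T_{r_n}x_n. \tag{1.1}$$

In 1976 Rockafellar [13] proved that in a Hilbert space (1.1) converges weakly whenever $T$ has a zero. In 2004 Kamimura, Kohsaka and Takahashi [8] obtained this for uniformly smooth spaces satisfying (W); see [11] for a quantitative analysis. We denote the weak limit by $Q_Tx$.

In 2017 Alimohammady, Ramazannejad, Bagheri and Shahkoohi [2] studied, in 2-uniformly convex spaces satisfying (W), a scheme of the form

$$\begin{aligned}
x_n&=K_nu_n,\qquad z_n=\Pi_CJ^{-1}(Jx_n-\lambda_nAx_n),\\
u_{n+1}&=\Delta_nJ^{-1}\big[\mu_n(\alpha_nJu+\beta_nJe_n+\gamma_nJS_n'\Delta_n'z_n+\eta_nJT_n'z_n)+(1-\mu_n)Jx_n\big].
\end{aligned}\tag{1.2}$$

Here $K_n$, $\Delta_n$ and $\Delta_n'$ are finite products of resolvents, $A$ is inverse-strongly monotone, $S_n'$ and $T_n'$ are relatively nonexpansive, and $\{e_n\}$ is a bounded error sequence. The iteration (1.1) is a special case of (1.2).

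Step 5 of the proof of [2, Theorem 3.1] treats the resolvents as nonexpansive in norm. This is true in Hilbert spaces, where it makes $Q_T$ nonexpansive, but it is not true in general. One may still hope that its qualitative consequence survives:

> *Does the limit $Q_Tx$ depend continuously on the starting point $x$?*

There is reason to expect so. Each resolvent is continuous, and an orbit that comes close to a zero stays close to it.

We are not aware of earlier work on this question. The closest results concern other failures. Güler [5] and Hundal [6] showed that proximal and projection iterations in Hilbert space need not converge in norm, but their limit maps are nonexpansive. Ohta and Sturm [10] studied the loss of contractivity of gradient flows in non-Euclidean norms. Bolte and Pauwels [3] constructed a nonconvergent Bregman descent sequence for a kernel defined on a square.

We answer the question for every space satisfying (W). Theorem 3.1 produces a discontinuous $Q_T$ whenever $E$ is infinite dimensional and not a Hilbert space, and Theorem 3.4 gives the resulting characterization. The construction rests on a cycle of four moves that turns the asymmetry $\langle u,Jv\rangle\neq\langle v,Ju\rangle$ into a gain in the distance between two orbits. We also use two known ideas. One is projection onto slowly turning rays, as in [6]. The other is to make each move approach all later positions, as self-contracted curves do [4].

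## 2. Preliminaries

We begin with three known results.

**Lemma 2.1.** [9] *If $\{x_n\}$ or $\{y_n\}$ is bounded and $\phi(x_n,y_n)\to0$, then $\|x_n-y_n\|\to0$.*

**Lemma 2.2.** [1, 8] *If $T$ is maximal monotone and $o\in T^{-1}0$, then*
$$\phi(o,J_r^Tx)+\phi(J_r^Tx,x)\le\phi(o,x).$$
*This applies to $\Pi_Z$, which is the resolvent of the normal cone operator of $Z$. Moreover, $\langle o-\Pi_Zx,Jx-J\Pi_Zx\rangle\le0$ for $o\in Z$.*

**Lemma 2.3.** [12, Theorems 10.8, 25.5 and 25.7] *Differentiable convex functions on a finite dimensional space are of class $C^1$. If a sequence of them converges pointwise to a differentiable convex function, then the functions and their gradients converge uniformly on bounded sets.*

Part (a) of the next lemma is a known consequence of (W). It is property $(m_2)$ of [7].

**Lemma 2.4.**

(a) *If $y_n\rightharpoonup0$ in $E^*$, then $\|y+y_n\|^2-\|y_n\|^2\to\|y\|^2$ for every $y\in E^*$.*

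(b) *The maps $J$, $J^{-1}$ and $(J+rT)^{-1}$, for maximal monotone $T$, are norm continuous.*

(c) *Suppose $\dim E=\infty$. Let $Y\subset E^*$ be a finite dimensional subspace and $H_1$ a finite dimensional Hilbert space. There are injective linear maps $U_\nu:Y\oplus_2H_1\to E^*$, equal to the identity on $Y$, such that $\|U_\nu y\|\to\|y\|$ for every $y\in Y\oplus_2H_1$.*

*Proof.* (a) If $y_n'\rightharpoonup y'$, every weak cluster point $x$ of $\{J^{-1}y_n'\}$ satisfies $Jx=y'$. Thus $J^{-1}$ is weakly sequentially continuous. By dominated convergence,
$$\|y+y_n\|^2-\|y_n\|^2=2\int_0^1\langle J^{-1}(y_n+ty),y\rangle\,dt\to\|y\|^2 .$$

(b) If $x_n\to x$, apply (a) to $y=Jx$ and $y_n=Jx_n-Jx$ to get $Jx_n\to Jx$. Next let $y_n\to y$, $x_n=(J+rT)^{-1}y_n$ and $x=(J+rT)^{-1}y$. Monotonicity gives
$$(\|x_n\|-\|x\|)^2\le\phi(x_n,x)\le2\langle x_n-x,Jx_n-Jx\rangle\le2\|x_n-x\|\,\|y_n-y\|.$$
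Hence $\{x_n\}$ is bounded, and $x_n\to x$ by Lemma 2.1. The case $T=0$ gives the claim for $J^{-1}$.

(c) Take a weakly null sequence of unit vectors $y_n\in E^*$. By (a) and equicontinuity, $\|y+ty_n\|\to1$ uniformly for $(y,t)$ in the unit sphere of $Y\oplus_2\mathbb R$. This settles the case $\dim H_1=1$. For the general case, repeat the argument, each time replacing $Y$ by the subspace just obtained. □

The next lemma is essentially due to [8]; compare [2, Remark 3.3]. We include the proof because uniform smoothness is not assumed here.

**Lemma 2.5.** *Let $T$ be maximal monotone and $Z=T^{-1}0\ne\emptyset$. The orbit of any $x$ converges weakly to a point $Q_Tx\in Z$, and $\Pi_Zx_n\to Q_Tx$. Moreover,*
$$\phi(o,Q_Tx)\le\phi(o,x_n)\qquad(o\in Z,\ n\ge1). \tag{2.1}$$

*Proof.* Fix $o\in Z$. By Lemmas 2.2 and 2.1, $\{\phi(o,x_n)\}$ is nonincreasing, $\{x_n\}$ is bounded, $\phi(x_{n+1},x_n)\to0$ and $x_{n+1}-x_n\to0$. The vectors $w_n=(Jx_n-Jx_{n+1})/r_n\in Tx_{n+1}$ satisfy
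$$2r_n\langle x_{n+1}-o,w_n\rangle=\phi(o,x_n)-\phi(o,x_{n+1})-\phi(x_{n+1},x_n)\to0 .$$
Let $x_{n_k}\rightharpoonup\bar x$. Then $w_{n_k}\rightharpoonup0$ by (W). For $(a,a^*)\in T$, passing to the limit in $\langle a-x_{n_k+1},a^*-w_{n_k}\rangle\ge0$ gives $\langle a-\bar x,a^*\rangle\ge0$. Hence $\bar x\in Z$.

Put $o_n=\Pi_Zx_n$ and $d_n=\phi(o_n,x_n)$. For $m>n$, Lemma 2.2 gives $\phi(o_n,o_m)\le d_n-d_m$. So $\{d_n\}$ converges and $\{o_n\}$ is bounded. By Lemma 2.1, $\{o_n\}$ is a Cauchy sequence, with limit $\bar o$, say. From $\langle\bar x-o_{n_k},Jx_{n_k}-Jo_{n_k}\rangle\le0$ we get $\langle\bar x-\bar o,J\bar x-J\bar o\rangle\le0$, so $\bar x=\bar o$.

Finally, (2.1) holds because $\phi(o,\cdot)$ is weakly sequentially lower semicontinuous under (W). □

A *cut* is an affine function $f(x)=\langle x,a\rangle-b$ with $a\neq0$ and $b>0$. We call $a$ its *normal*. A *penalty* is a finite or countable sum
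$$g=\tfrac12\sum_j\varepsilon_j(f_j^+)^2,\qquad\varepsilon_j>0,\qquad|g|:=\sum_j\varepsilon_j\|a_j\|^2<\infty,$$
where the $f_j$ are cuts with normals $a_j$ and $t^+=\max\{t,0\}$. A penalty is convex, its gradient is $\nabla g(x)=\sum_j\varepsilon_jf_j^+(x)a_j$, and $\|\nabla g(x)\|\le|g|\,\|x\|$. The Cauchy–Schwarz inequality gives
$$\|\nabla g(x)-\nabla g(y)\|^2\le|g|\,\langle x-y,\nabla g(x)-\nabla g(y)\rangle .$$
Thus $\nabla g$ is inverse-strongly monotone and maximal monotone. Its zeros are the points at which all its cuts are nonpositive. Since $0$ is a zero, norms do not increase along orbits of $\nabla g$. We call these *$g$-orbits*.

**Lemma 2.6.** *Fix a penalty $g$, a point $x$ and an index $n$. If $g'$ is a penalty and $|g'|\to0$, then the $n$-th term of the $(g+g')$-orbit of $x$ tends to the $n$-th term of its $g$-orbit.*

*Proof.* The perturbed orbit satisfies
$$x'_{i+1}=(J+r_i\nabla g)^{-1}\big(Jx_i'-r_i\nabla g'(x'_{i+1})\big),$$
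and $\|\nabla g'(x'_{i+1})\|\le|g'|\,\|x\|$. Use induction and Lemma 2.4(b). □

## 3. Main Results

**Theorem 3.1.** *Let $E$ be an infinite dimensional space that satisfies (W) and is not a Hilbert space. Let $\inf r_n>0$ and let $\xi\in E$ be a unit vector. Then there are a penalty $g$ with $|g|\le1$, a vector $z\in E$ and points $\xi_k\to\xi$ such that $Q=Q_{\nabla g}$ satisfies*
$$\langle z,JQ\xi\rangle\le0,\qquad\langle z,JQ\xi_k\rangle\ge\tfrac1{16}\quad(k\ge1). \tag{3.1}$$
*In particular, no subsequence of $\{Q\xi_k\}$ converges weakly to $Q\xi$.*

*Proof.* If $\langle x,Jy\rangle$ were symmetric in $x$ and $y$, it would be an inner product inducing the norm. Hence there are unit vectors $u,v$ with
$$\gamma:=\langle u,Jv\rangle-\langle v,Ju\rangle\in(0,2].$$
Put $R=(10/\gamma)^{1/2}>1$, and choose $z\in E$ with
$$\|z\|=R,\qquad\langle z,Ju\rangle=\langle z,Jv\rangle=\langle z,J\xi\rangle=0. \tag{3.2}$$

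Let $H$ be an infinite dimensional Hilbert space and $\widehat E=E\oplus_2H$. The duality mapping of $\widehat E$ is $J(x+h)=Jx+h$. Cuts on $\widehat E$ are defined as on $E$, and cuts on $E$ are extended to be constant along $H$.

The proof has seven steps. Steps 1–4 build two polygonal paths in $\widehat E$ that start close together and end far apart. Steps 5 and 6 make two orbits in $E$ imitate these paths. Step 7 repeats this infinitely often.

**Step 1.** *For each $\varepsilon>0$ there are $N\equiv1\pmod 4$ and unit vectors $P_0,\dots,P_N\in\widehat E$ with the following properties.*

(a) *$\langle P_m,JP_i\rangle\ge\langle P_m,JP_{i-2}\rangle$ for $2\le i\le N$ and $i-1\le m\le N$. Also $\langle P_m,JP_0\rangle\ge0$ for all $m$.*

(b) *The $E$-component of $P_i$ vanishes if $i\equiv0,1\pmod4$. Otherwise it is a multiple of $u$ or $v$ of norm less than $\varepsilon$.*

(c) *$\|P_1-P_0\|<\varepsilon$ and $\|P_N-P_{N-1}\|^2\ge\gamma/5$.*

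In a Hilbert space, (a) with $m=i-1$ would prevent $\|P_i-P_{i-1}\|$ from increasing. This step is where $\gamma>0$ is exploited.

Choose unit vectors $t_0,\dots,t_3\in H$ with $\langle t_2,t_3\rangle=-\langle v,Ju\rangle$ and all other pairs orthogonal. Put
$$w_0=\sqrt2\,t_0,\qquad w_1=\sqrt2\,t_1,\qquad w_2=u+t_2,\qquad w_3=v+t_3,$$
and extend this sequence with period $4$. The number $\omega_{mi}=\langle w_m,Jw_i\rangle$ equals $2$ if $m\equiv i$, equals $\gamma$ if $(m,i)\equiv(2,3)$, and vanishes otherwise.

Let $N=4n+1$. Put $k_i=0$ for even $i$ and $k_i=\lfloor(i+1)/4\rfloor$ for odd $i$. Take an orthonormal family $\{e_j'\}\cup\{e_j''\}$ in $H$ orthogonal to $t_0,\dots,t_3$, and define
$$X_i=w_i+\sqrt2\sum_{j=i+1}^{i+N}e_j'+\sqrt\gamma\sum_{j=k_i+1}^{k_i+n}e_j''\qquad(0\le i\le N).$$
Then
$$\langle X_m,JX_i\rangle=\omega_{mi}+2(N-|m-i|)+\gamma(n-|k_m-k_i|)\ge0. \tag{3.3}$$

Consider the change in (3.3) when the second index passes from $i-2$ to $i$. If $m\ge i$, the change is at least $-2+4-\gamma\ge0$. If $m=i-1$, the middle term does not change. The first and third terms then change by $\gamma$ and $-\gamma$ when $i\equiv3$, and do not change otherwise.

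All the $X_i$ have squared norm $4+(8+\gamma)n$, while
$$\|X_1-X_0\|^2=8,\qquad\|X_N-X_{N-1}\|^2=8+2\gamma n.$$
Thus $P_i=X_i/\|X_i\|$ satisfies (a)–(c) for large $n$.

**Step 2.** Call two points of $\widehat E$ *aligned* if their $E$-components are linearly dependent. They then lie in a Hilbert subspace $\mathbb Rx\oplus_2H$, on which $J$ is linear.

*Let $p,q$ be aligned. Let $\Sigma\subset\widehat E$ be a finite set containing $0$ and $q$ such that $\phi(y,q)<\phi(y,p)$ for $y\in\Sigma$. Let $e\in H$ be a unit vector orthogonal to the $H$-components of $p$ and of the points of $\Sigma$. Then there are points $p_0=p,p_1,\dots,p_m$ and cuts $f_1,\dots,f_m$, with normals $a_s\in\operatorname{span}\{Jq-Jp,e\}$, such that:*

(a) *$p_s\in(p,q]+\mathbb Re$ for $s\geq1$, and $p_m=q+we$ with $|w|$ as small as we please;*

(b) *$Jp_{s-1}-Jp_s$ is a positive multiple of $a_s$, $f_s(p_s)=0$, and $f_s(p_t)<0$ for $t>s$;*

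(c) *every $f_s$ is negative on $\Sigma$.*

Put $D=\|q-p\|>0$, $\alpha(y)=\langle y-p,Jq-Jp\rangle/D$ and $\beta(y)=\langle y,e\rangle$. For all $y\in\widehat E$,
$$\phi(y,p)-\phi(y,q)=2D\alpha(y)-D^2.$$
We may therefore choose $\rho$, arbitrarily close to $D/2$, with $D/2<\rho<\min_\Sigma\alpha$. Take $M\ge3$ so large that $\vartheta=\pi/M$ satisfies $\rho(1+\cos^M\vartheta)>D$.

The functions $\alpha,\beta$ are orthonormal coordinates on the plane $p+\operatorname{span}\{q-p,e\}$. Define points of this plane and affine functions on $\widehat E$ by
$$\alpha(p_s)=\rho-\rho\cos^s\!\vartheta\,\cos s\vartheta,\qquad\beta(p_s)=\rho\cos^s\!\vartheta\,\sin s\vartheta,$$
$$f_s=(\rho-\alpha)\sin s\vartheta-\beta\cos s\vartheta .$$
In these coordinates,
$$p_s-p_{s-1}=\rho\cos^{s-1}\!\vartheta\,\sin\vartheta\,(\sin s\vartheta,\cos s\vartheta),\qquad f_s(p_t)=-\rho\cos^t\!\vartheta\,\sin\big((t-s)\vartheta\big).$$
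This gives (b) and (c) for indices between $1$ and $M-1$.

The numbers $\alpha(p_s)$ increase strictly up to $\alpha(p_{M-1})=\alpha(p_M)>D$. Let $m<M$ be the first index with $\alpha(p_m)\ge D$. Replace $p_m$ by the point of $(p_{m-1},p_m]$ at which $\alpha=D$, and subtract from $f_m$ its value at that point. This value is nonnegative, so (b) and (c) persist. Now $p_m=q+we$ with $(D-\rho)^2+w^2\le\rho^2$, that is, $w^2\le D(2\rho-D)$. This proves (a).

**Step 3.** We chain these constructions together. We need the following terms for a finite list of cuts $f_1,f_2,\dots$ on $\widehat E$.

- A point is *admissible* for the list if all the cuts are nonpositive there and at most one vanishes there.
- A *leg along $f_j$* is a pair $(p,q)$ of aligned points such that $Jq=Jp-\tau a_j$ for some $\tau>0$, $f_j(q)=0$, $p$ is admissible for $f_1,\dots,f_{j-1}$, and $f_i(q)<0$ for all $i<j$.
- A *track* is a finite sequence of points whose consecutive pairs are legs along cuts with strictly increasing indices.

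Appending cuts to the list does not affect existing tracks.

Place one or two *markers* at points admissible for a list $L$. A *schedule* is a finite sequence of moves, each of which takes one marker from its position $x$ to an aligned *target* $x'$. The schedule is *legal* if:

(L1) every cut of $L$ is negative at every target;

(L2) for each move $x\mapsto x'$, we have $\phi(y,x')<\phi(y,x)$ whenever $y$ is $0$, $z$, the current position of the other marker, or the target of this or a later move.

*Given a legal schedule, we can append to $L$ cuts that are negative at $z$ so that each marker that moves has a track along new cuts. This track goes from the marker's initial position to its last target plus an arbitrarily small vector of $H$, orthogonal to the $H$-component of that target. The last cut carries the last leg of the marker that moves last.*

Assign to the $t$-th move a unit vector $e_t\in H$. Choose these vectors orthogonal to each other and to the $H$-components of all initial positions, all targets and all normals in $L$. We treat the moves in order.

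Let the $t$-th move be $x\mapsto x'$. The track built so far for this marker ends at a point $\tilde x$. If this is the marker's first move, $\tilde x=x$. Otherwise $\tilde x=x+we_{t'}$, where $t'$ is its previous move. The points $y$ in (L2) satisfy $\phi(y,\tilde x)\ge\phi(y,x)$. Apply Step 2 to $\tilde x$, $x'$, $e_t$ and the set of these $y$, and append the resulting cuts. Their normals annihilate all the auxiliary vectors except possibly $e_t$ and $e_{t'}$.

We claim that $\tilde x$ is admissible for the cuts present before this move. For a marker's first move this follows from its initial admissibility and (L2). Otherwise, the last cut of move $t'$ vanishes at $\tilde x$, and the other cuts of that move are negative there. Every remaining cut is negative at $x$, by (L1) or (L2), and is constant in the direction $e_{t'}$. This proves the claim.

The cuts present before this move are also negative at $x'$ and constant in the direction $e_t$. Hence they are negative on $(\tilde x,x']+\mathbb Re_t$. Together with Step 2(a) and (b), this shows that the new consecutive pairs are legs.

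**Step 4.** *Let $L$ be a finite list of cuts on $E$ that are negative at $z$. Let $p\in E$ be admissible for $L$, with $\frac12<\|p\|\le1$ and $\langle z,Jp\rangle\le0$, and let $\delta>0$. We can append cuts on $\widehat E$ that are negative at $z$, and choose a unit vector $e\in H$, so that there are two tracks along the new cuts: a track A from $p$ to a point $p_A$, and a track B from $p+\delta e$ to a point $p_B$. The last cut carries the last leg of A, and*
$$\|p_A\|>\tfrac12,\qquad\langle z,Jp_A\rangle<0,\qquad\phi(z,p_B)<R^2-\tfrac18. \tag{3.4}$$

*Entering $H$.* The single move from $p$ to a vector of $H$ with norm in $(\frac12,\|p\|)$ is a legal schedule for one marker. Step 3 gives a track from $p$ to an admissible point $h_0\in H$ with $\|h_0\|>\frac12$.

Choose $h$ in the open segment $(0,h_0)$ with $\frac12<\|h\|<1$. All the cuts so far are negative on $[0,h]$. Hence, for some $\sigma>0$, they are negative on
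$$[0,h]+\{x\in E:\|x\|\le\sigma\}. \tag{3.5}$$
Append the cut $f_*=\langle\cdot,h\rangle-\|h\|^2$. It is negative at $z$, and $(h_0,h)$ is a leg along it.

Let $H_0$ be the span of the $H$-components of all the normals so far, and choose a unit vector $e\perp H_0$. Translating our track by $\delta e$ gives a second track, from $p+\delta e$ to $h+\delta e$.

*The schedule.* Apply Step 1 with $\varepsilon<\min\{\sigma,\delta^2/(2R)\}$. After a linear isometry of the $H$-components, we may assume that $P_0=h/\|h\|$ and that all these components lie in $\mathbb Rh\oplus(H_0+\mathbb Re)^\perp$. Put $q_i=\theta^i\|h\|P_i$, where $\theta\in(0,1)$ is so close to $1$ that
$$\theta^N\|h\|>\tfrac12,\qquad2R\|q_1-h\|<\delta^2,\qquad\theta^2>\frac{R^2}{R^2+1/4}. \tag{3.6}$$
In particular $\theta>\frac12$.

Write $\bar q=q_{N-1}\in H$, $s=\|\bar q\|\in(\frac12,1)$ and $S=R^2+s^2$. For small $\kappa\geq0$ define
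$$q_B=\frac{R^2\bar q+s^2z}{S},\qquad q_A=\theta\bar q-\kappa z.$$
Place marker A at $q_0=h$ and marker B at $h+\delta e$, and make the following moves in order:

1. B moves to $q_1$.
2. For $i=2,\dots,N$, the marker at $q_{i-2}$ moves to $q_i$.
3. B moves from $q_N$ to $q_B$.
4. A moves from $\bar q$ to $q_A$.

In each move one endpoint lies in $H$, so the endpoints are aligned. We verify legality for $\kappa=0$. It then holds for small $\kappa>0$, since it consists of finitely many strict inequalities.

*Condition (L1).* For $i\ge1$, Step 1 shows that $f_*(q_i)<0$ and that $q_i$ belongs to the set (3.5) up to a vector of $H_0^\perp$. So all the cuts are negative at $q_i$. They are also negative at $q_B$ and $\theta\bar q$, which lie in $\operatorname{conv}\{0,z,\bar q\}$.

*Condition (L2).* The inequality in (L2) is affine in $y$. In moves 1–3 it is therefore enough to consider $0$, $z$ and the relevant points $q_m$.

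In move 1, these points have norm at most $R$ and are orthogonal to $e$. By (3.6),
$$\phi(y,q_1)\le\phi(y,h)+2R\|q_1-h\|<\phi(y,h)+\delta^2=\phi(y,h+\delta e).$$

In the move $q_{i-2}\mapsto q_i$, the cases $y=0$ and $y=z$ follow from $\|q_i\|<\|q_{i-2}\|$ and (3.2). For $m\ge i-1$, Step 1(a) gives
$$\phi(q_m,q_{i-2})-\phi(q_m,q_i)\ge\|h\|^2(\theta^{i-2}-\theta^i)\big(\theta^{i-2}+\theta^i-2\theta^m\langle P_m,JP_i\rangle\big).$$
This is positive because $\langle P_m,JP_i\rangle\le1$ and $2\theta^m\le2\theta^{i-1}<\theta^{i-2}+\theta^i$.

Move 3 takes place in the Hilbert space $\mathbb Rz\oplus_2H$. By (3.6) and Step 1(c),
$$\|q_B\|^2=\frac{s^2R^2}{S}<\theta^2s^2=\|q_N\|^2,$$
$$\|q_B-z\|^2=\frac{R^4}{S}<R^2<\|q_N-z\|^2,$$
$$\|q_B-\bar q\|^2=\frac{s^4}{S}<\frac{\gamma s^2}{10}<\theta s^2\|P_N-P_{N-1}\|^2\le\|q_N-\bar q\|^2 .$$

In move 4,
$$\phi(y,\bar q)-\phi(y,\theta\bar q)=(1-\theta)\big((1+\theta)s^2-2\langle y,\bar q\rangle\big).$$
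This is positive for $y\in\{0,z,q_B,\theta\bar q\}$, since $\langle y,\bar q\rangle\le\theta s^2$ at these points.

Thus the schedule is legal for some $\kappa>0$. Its last targets satisfy
$$\|q_A\|\ge\theta^N\|h\|>\tfrac12,\qquad\langle z,Jq_A\rangle=-\kappa R^2,\qquad\phi(z,q_B)=R^2-\frac{R^2s^2}{S}<R^2-\tfrac18 .$$
Step 3 now extends the two tracks to points satisfying (3.4).

**Step 5.** We transfer the cuts to $E$. Let $f_j=\langle\cdot,a_j\rangle-b_j$, $1\le j\le l$, be the complete list from Step 4. Choose a finite dimensional subspace $W=Y\oplus_2H_1$ of $\widehat E^*$, with $Y\subset E^*$, containing $J\xi$, $Jz$, $Jp$, $e$ and all the $a_j$. Take $U_\nu$ from Lemma 2.4(c), and define on $W$
$$\Phi_\nu(y)=\tfrac12\|U_\nu y\|^2,\qquad\Phi_\infty(y)=\tfrac12\|y\|^2,\qquad F_j^\nu(y)=\langle\nabla\Phi_\nu(y),a_j\rangle-b_j .$$
By Lemma 2.3, $\Phi_\nu$, $\nabla\Phi_\nu$ and $F_j^\nu$ converge uniformly on bounded sets to their counterparts with $\nu=\infty$.

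For finite $\nu$, put $f_j^\nu=\langle\cdot,U_\nu a_j\rangle-b_j$. These are cuts on $E$, and those belonging to $L$ are unchanged. We have
$$F_j^\nu(y)=f_j^\nu(J^{-1}U_\nu y),\qquad F_j^\infty(y)=f_j(J^{-1}y).$$

Given $j$ and positive weights $\varepsilon_1,\dots,\varepsilon_j$, consider the recursion
$$y_{n+1}=y_n-r_n\sum_{i\le j}\varepsilon_iF_i^\nu(y_{n+1})^+a_i \tag{3.7}$$
in $W$. Its unique solution is $y_{n+1}=y_n-\sum_it_ia_i$, where $t$ minimizes the strictly convex coercive function
$$\Psi(t)=\Phi_\nu\Big(y_n-\sum_{i\le j}t_ia_i\Big)+\sum_{i\le j}\Big(b_it_i+\frac{t_i^2}{2r_n\varepsilon_i}\Big)$$
over $[0,\infty)^j$. Indeed, $\partial_i\Psi=-F_i^\nu(y_{n+1})+t_i/(r_n\varepsilon_i)$, so the optimality conditions say exactly that $t_i=r_n\varepsilon_iF_i^\nu(y_{n+1})^+$.

For finite $\nu$, the sequence $J^{-1}U_\nu y_n$ is an orbit of the penalty $\frac12\sum_{i\le j}\varepsilon_i((f_i^\nu)^+)^2$. For fixed weights, $y_1$ and $n$, the term $y_n$ tends as $\nu\to\infty$ to the corresponding term for $\nu=\infty$. This follows by induction on $n$: the minimizers of $\Psi$ stay bounded, and each of their cluster points is the unique minimizer for $\nu=\infty$.

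*Let $(p',q')$ be a leg along $f_j$, and let $V\subset W$ be an open neighbourhood of $Jq'$. There is an open neighbourhood $V'$ of $Jp'$ with the following property. For all sufficiently large $\nu$, independently of the positive weights $\varepsilon_1,\dots,\varepsilon_j$, every solution of (3.7) that meets $V'$ converges to a point of $V$.*

Write $Jq'=Jp'-\tau a_j$, and let $k<j$ be the index with $f_k(p')=0$. If there is no such index, omit $k$ and the variable $t$ below. Put $y(s,t)=Jp'-sa_j-ta_k$.

Since $p'$ and $q'$ are aligned, $J^{-1}y(s,0)$ runs through the segment $[p',q']$ as $s$ runs through $[0,\tau]$. We can therefore choose $\zeta\in(0,\tau)$ such that, for $0\le s\le\tau+\zeta$,
$$F_k^\infty(y(s,0))\le0,\qquad F_i^\infty(y(s,0))<0\quad(i<j,\ i\ne k),$$
and such that $y(s,0)\in V$ for $|s-\tau|\le\zeta$.

By the strict convexity of $\Phi_\infty$, the function $F_j^\infty(y(s,t))$ is strictly decreasing in $s$, and $F_k^\infty(y(s,t))$ is strictly decreasing in $t$. Also $F_j^\infty(y(\tau,0))=0$. Hence, for small $\chi>0$, the following hold at $y(s,t)$ for $(s,t)\in\Omega=[0,\tau+\zeta]\times[0,\chi]$:

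(i) $F_i^\infty<0$ for $i<j$, $i\ne k$;

(ii) $F_j^\infty<0$ if $s=\tau+\zeta$, and $F_k^\infty<0$ if $t=\chi$;

(iii) $F_j^\infty>0$ if $s\le\tau-\zeta$, and $y(s,t)\in V$ if $s\ge\tau-\zeta$.

By compactness, (i)–(iii) remain true when $F^\infty_i$ is replaced by $F^\nu_i$ for large $\nu$, and $Jp'$ is replaced by any $y'$ in a small open neighbourhood $V'$ of $Jp'$.

Suppose a solution of (3.7) takes a value $y'\in V'$. We claim that its subsequent terms are $y'-s_na_j-t_na_k$, where $(s_n,t_n)\in\Omega$ and both coordinates are nondecreasing. For the inductive step, minimize $\Psi$ over those nonnegative increments of the coordinates $j$ and $k$ that keep $(s,t)$ in $\Omega$, with all other increments equal to zero. At this minimizer, $\partial_i\Psi>0$ for $i\neq j,k$ by (i). If one of the two upper bounds is attained, the corresponding partial derivative is positive by (ii), so that increment must be zero. The optimality conditions on the whole of $[0,\infty)^j$ therefore hold, and the claim follows.

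Thus $(s_n,t_n)$ converges. Since $s_{n+1}-s_n=r_n\varepsilon_jF_j^\nu(y_{n+1})^+$ and $\inf r_n>0$, we have $F_j^\nu\le0$ at the limit. By (iii), the limit of the solution lies in $V$.

**Step 6.** Call a finite penalty *good* if its cuts are negative at $z$ and its orbit from $\xi$ converges in norm to a point $p$ that is admissible for its cuts and satisfies $\|p\|>\frac12$ and $\langle z,Jp\rangle\le0$. Automatically $\|p\|\le1$. The empty penalty $0$ is good, by (3.2).

*Let $g$ be good and $\delta>0$. There are a finite penalty $g'$ with $|g'|<\delta$ and a point $\xi'$ with $\|J\xi'-J\xi\|<2\delta$ such that:*

(a) *$g+g'$ is good, and the limit $\tilde p$ of its orbit from $\xi$ satisfies $\langle z,J\tilde p\rangle<0$;*

(b) *some term $x$ of the $(g+g')$-orbit of $\xi'$ satisfies $\phi(z,x)<R^2-\frac18$.*

Apply Steps 4 and 5 to the list $L$ of cuts of $g$ and to its limit $p$. For $x=J^{-1}U_\nu y$ we have $\|x\|^2=2\Phi_\nu(y)$ and $\langle z,Jx\rangle=\langle\nabla\Phi_\nu(Jz),y\rangle$. By (3.4), there are open neighbourhoods $V_A$ of $Jp_A$ and $V_B$ of $Jp_B$ such that, for all large $\nu$,
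$$\begin{aligned}
y\in V_A&\implies\|x\|>\tfrac12,\quad\langle z,Jx\rangle<0,\quad f_j^\nu(x)<0\ \ (j<l),\\
y\in V_B&\implies\phi(z,x)<R^2-\tfrac18 .
\end{aligned}\tag{3.8}$$
Moreover, $f_j^\nu(z)=F_j^\nu(Jz)<0$ for all $j$ when $\nu$ is large.

Starting from $V_A$ and $V_B$, apply Step 5 backwards along each track. This assigns an open neighbourhood to the image under $J$ of every vertex. Let $V_A^0\ni Jp$ and $V_B^0\ni Jp+\delta e$ be the initial ones.

Let $\{x_n\}$ be the $g$-orbit of $\xi$. Choose $n_0$ with $Jx_{n_0}\in V_A^0$ and $Jx_{n_0}+\delta e\in V_B^0$. Consider (3.7) with only the cuts and weights of $g$. For every $\nu$, its solution from $J\xi$ is $\{Jx_n\}$. For $\nu=\infty$, its solution from $J\xi+\delta e$ is $\{Jx_n+\delta e\}$. So, for large finite $\nu$, the solution from $J\xi+\delta e$ lies in $V_B^0$ at time $n_0$.

Fix $\nu$ large enough for all the preceding requirements and for $\|U_\nu e\|<2$. Put $\xi'=J^{-1}(J\xi+\delta U_\nu e)$.

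Now add the new cuts $f_j^\nu$ one at a time, in order, keeping their total size below $\delta$. At each moment we have finitely many relations stating that one of the two solutions lies in a given open set at a given time. By Lemmas 2.6 and 2.4(b), the next weight can be chosen so small that all of these relations persist.

Suppose the cut just added carries a leg of a track. The corresponding solution already meets the neighbourhood of the initial vertex of that leg. By Step 5 it converges to a point of the neighbourhood of the terminal vertex. Record a time at which it lies in this neighbourhood, and continue.

At the end, the solution from $J\xi+\delta e$ meets $V_B$. The solution from $J\xi$ converges to a point of $V_A$, because the last cut carries the last leg of A. The corresponding limit $\tilde p\in E$ is a zero by Lemma 2.5, so $f_l^\nu(\tilde p)\le0$. Now (3.8) gives (a) and (b).

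**Step 7.** Start with $g_0=0$. Given $g_{k-1}$, apply Step 6 with a number $\delta_k$, specified below, to obtain $g_k=g_{k-1}+g_k'$ and a point $\xi_k$. For the $g_k$-orbits $\{x_n\}$ of $\xi$ and $\{x_n^{(k)}\}$ of $\xi_k$, there are indices $n_k\ge k$ and $m_k$ with
$$\langle z,Jx_{n_k}\rangle<0,\qquad\phi\big(z,x^{(k)}_{m_k}\big)<R^2-\tfrac18. \tag{3.9}$$
By Lemma 2.6, there is $\eta_k>0$ such that (3.9) survives the addition of any penalty of size at most $\eta_k$. We take
$$\delta_k=2^{-k}\min\{1,\eta_1,\dots,\eta_{k-1}\}.$$

Then $g=\sum_kg_k'$ is a penalty with $|g|\le1$, and (3.9) holds for the $g$-orbits for every $k$. Also $\xi_k\to\xi$ by Lemma 2.4(b).

By (W), the first inequality in (3.9) gives $\langle z,JQ\xi\rangle\le0$. Since $z$ is a zero of $\nabla g$, the second inequality and (2.1) give
$$R^2-2\langle z,JQ\xi_k\rangle\le\phi(z,Q\xi_k)<R^2-\tfrac18 .$$
This proves (3.1). The last assertion of the theorem follows from (3.1) and (W). □

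**Example 3.2.** Let $1<p<2$ and $E=\ell_p^2\oplus_2\ell_2$. This space is 2-uniformly convex and uniformly smooth. Its duality mapping is the identity on $\ell_2$ and is continuous on the two dimensional summand, so (W) holds. The vectors $u=(1,0)$ and $v=2^{-1/p}(1,1)$ give
$$\gamma=2^{1/p-1}-2^{-1/p}>0.$$
Letting $p$ approach $2$, we see that an arbitrarily small change of the Hilbert norm in two coordinates destroys continuous dependence.

For this $E$, a single application of Step 6 involves only finitely many vectors, so it takes place in some $\ell_p^2\oplus_2\mathbb R^d$. It gives $\|J\xi'-J\xi\|<2\delta$ and $\|JQ\xi'-JQ\xi\|\ge1/(16R)$, where $R$ depends only on $p$. The limit maps on these finite dimensional spaces therefore have no common modulus of continuity on bounded sets.

**Remark 3.3.** In (1.2), take $C=E$, $S_n'=T_n'=I$, $\alpha_n=0$, $\mu_n=\frac12$, $\gamma_n=\eta_n=(1-\beta_n)/2$ and $\Delta_n=J_{r_n}^{\nabla g}$. Let all other operators and bifunctions be zero. The scheme becomes
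$$x_{n+1}=J_{r_n}^{\nabla g}J^{-1}\big((1-\tfrac{\beta_n}2)Jx_n+\tfrac{\beta_n}2Je_n\big).$$
For $\beta_n\equiv0$, Theorem 3.1 shows that its limit is discontinuous in the starting point.

The limit is also discontinuous in the errors. Fix any time $n$. For the orbits in Step 7, the numbers $t_k=\|Jx_n^{(k)}-Jx_n\|$ are positive and tend to $0$. For large $k$, introduce the single error
$$\beta_n=2t_k,\qquad Je_n=Jx_n+\frac{Jx_n^{(k)}-Jx_n}{t_k}.$$
Then $\|e_n\|\le2$, and the limit changes from $Q\xi$ to $Q\xi_k$. This does not contradict the convergence statements of [2], which make no claim about continuous dependence.

We now describe what remains true.

**Theorem 3.4.** *Let $E$ satisfy (W) and let $\inf r_n>0$.*

(a) *Let $T$ be maximal monotone with $T^{-1}0\ne\emptyset$. Then $Q_T$ is norm continuous at every point whose orbit converges in norm, and at every point of a dense $G_\delta$ subset of $E$.*

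(b) *The following are equivalent:*

1. *$Q_T$ is norm continuous for every maximal monotone $T$ with a zero.*
2. *$Q_T$ is norm-to-weak continuous whenever $T:E\to E^*$ is the gradient of a convex function, is inverse-strongly monotone and has a zero.*
3. *$E$ is a Hilbert space or is finite dimensional.*

*Proof.* (a) By Lemma 2.4(b), each map $x\mapsto x_n$ is continuous. Suppose that $x_n\to o=Q_Tx$. By (2.1), for every $n$,
$$\limsup_{x'\to x}\phi(o,Q_Tx')\le\lim_{x'\to x}\phi(o,x_n')=\phi(o,x_n).$$
The right side tends to $0$, so Lemma 2.1 gives continuity at $x$.

By Lemma 2.5, $Q_T$ is the pointwise norm limit of the continuous maps $x\mapsto\Pi_{T^{-1}0}\,x_n$. Baire's theorem on pointwise limits gives the dense $G_\delta$ set.

(b) Clearly (1) implies (2), and (2) implies (3) by Theorem 3.1. Assume (3). In a Hilbert space the resolvents are nonexpansive, so $Q_T$ is nonexpansive by the weak lower semicontinuity of the norm. In finite dimension every orbit converges in norm, and (a) applies. Thus (1) holds. □

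**Remark 3.5.** By Theorem 3.4(a), the orbit of $\xi$ in Theorem 3.1 does not converge in norm. Behaviour of the kind found by Güler [5] is thus necessary for a discontinuity, although the Hilbert case shows that it is not sufficient.

Our construction uses (W) through Lemma 2.4(c). It does not cover $\ell_p$ or $L_p[0,1]$ for $1<p<\infty$, $p\neq2$, where (W) fails. The norm limit of $\Pi_{T^{-1}0}\,x_n$ still exists in those spaces, and we leave its continuity there open.

## References

1. Y. I. Alber, Metric and Generalized Projection Operators in Banach Spaces: Properties and Applications, *Lecture Notes in Pure and Appl. Math.*, **178**, Dekker, New York, (1996), 15-50.
2. M. Alimohammady, M. Ramazannejad, Z. Bagheri, R. J. Shahkoohi, Common Zero Points of Two Finite Families of Maximal Monotone Operators via Iteration Methods, *Iranian Journal of Mathematical Sciences and Informatics*, **12**(2), (2017), 73-99.
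3. J. Bolte, E. Pauwels, Curiosities and Counterexamples in Smooth Convex Optimization, *Math. Program.*, **195**, (2022), 553-603.
4. A. Daniilidis, O. Ley, S. Sabourau, Asymptotic Behaviour of Self-contracted Planar Curves and Gradient Orbits of Convex Functions, *J. Math. Pures Appl.*, **94**, (2010), 183-199.
5. O. Güler, On the Convergence of the Proximal Point Algorithm for Convex Minimization, *SIAM J. Control Optim.*, **29**, (1991), 403-419.
6. H. S. Hundal, An Alternating Projection that Does Not Converge in Norm, *Nonlinear Anal.*, **57**, (2004), 35-61.
7. N. J. Kalton, D. Werner, Property (M), M-ideals, and Almost Isometric Structure of Banach Spaces, *J. Reine Angew. Math.*, **461**, (1995), 137-178.
8. S. Kamimura, F. Kohsaka, W. Takahashi, Weak and Strong Convergence Theorems for Maximal Monotone Operators in a Banach Space, *Set-Valued Anal.*, **12**, (2004), 417-429.
9. S. Kamimura, W. Takahashi, Strong Convergence of a Proximal-type Algorithm in a Banach Space, *SIAM J. Optim.*, **13**(3), (2002), 938-945.
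10. S. Ohta, K.-T. Sturm, Non-contraction of Heat Flow on Minkowski Spaces, *Arch. Ration. Mech. Anal.*, **204**, (2012), 917-944.
11. N. Pischke, Generalized Fejér Monotone Sequences and Their Finitary Content, arXiv:2312.01852, (2023).
12. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.
13. R. T. Rockafellar, Monotone Operators and the Proximal Point Algorithm, *SIAM J. Control Optim.*, **14**, (1976), 877-898.
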